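# When Adjusted Prices Generate the Data: Improving Predict-then-Optimize in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predict-then-optimize (PTO) estimates a parameter and acts as if the estimate were correct. Albert et al. (2025) show that, for a single pricing decision, a closed-form adjustment improves on PTO at every parameter value. We ask what happens when a firm keeps using this adjustment and re-estimates demand from the resulting sales. The improvement reverses. With linear demand, the adjusted firm falls behind PTO in total revenue once its information has grown by a factor of about 3.81. Repetition also creates a new source of improvement. We construct a time-varying *balanced adjustment* that uniformly improves on PTO with any number of parameters. It needs neither a curvature condition nor an unbiased initial estimate. For Gaussian noise, we determine the exact second-order value of the Bayesian control problem over all policies. It follows that no policy can guarantee more than the balanced adjustment when the initial estimate has a small unknown bias.

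## 1. Introduction

A decision-maker (DM) chooses $z$ to maximize a reward $F(z,\theta)$ whose parameter $\theta$ is unknown. Let $z(\theta)$ be the optimal decision. PTO forms an estimate $\hat\theta$ and earns the surrogate reward $R_\theta(\hat\theta)=F(z(\hat\theta),\theta)$. Albert et al. (2025) study scalar problems in which $C=\theta R_\theta'''(\theta)/R_\theta''(\theta)$ is constant. For a nearly unbiased estimate from $n$ observations, they show that the plug-in adjustment

$$\tilde\theta=\hat\theta+\frac{2-C}{2}\,\frac{\widehat{\operatorname{Var}}(\hat\theta)}{\hat\theta}\tag{1}$$

raises the expected reward by order $n^{-2}$.

Their analysis concerns one decision. A firm that posts a price also observes its sales, updates the estimate, and prices again. Does the adjustment still help once it generates its own data? If not, what does? Their running example shows why the answer may change.

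**Example 1 (Repeated pricing with linear demand).** Demand is $a-\theta p$ plus noise, with $a$ known. Acting on $\tilde\theta$ means charging $p=a/(2\tilde\theta)$, and the revenue lost is

$$\theta\Big(p-\frac{a}{2\theta}\Big)^2=\frac{(\tilde\theta-\theta)^2}{\theta}\,p^2 .$$

The factor $p^2$ is exactly the information that the sale adds to the regression. Per unit of information, the loss is therefore symmetric. Underestimating $\theta$ costs more today, but it also teaches more. Rule (1) responds only to the first effect.

Our main contributions are the following.

- We derive the closed-loop gain of any smooth adjustment, for general noise and any dimension (Proposition 1). Rule (1) loses to PTO beyond an explicit horizon (Proposition 2).
- We construct a data-driven adjustment whose gain does not depend on the bias of the initial estimate (Proposition 3). It has a closed form for linear demand with two unknown parameters, where Albert et al. obtain no uniform plug-in guarantee.
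- We solve the Gaussian Bayesian problem to second order over all policies (Proposition 4). This shows that our adjustment is maximin optimal (Proposition 5).
- For linear demand and an unbiased initial estimate, we extend (1) to a rule that improves on PTO at every horizon (Proposition 6).

## 2. Related literature

The closest work is Albert et al. (2025). Gotoh et al. (2025) obtain gains of the same order over sample average approximation, and Lam and Wang (2026) show how side information permits larger gains. In statistics, such questions belong to second-order admissibility and minimaxity (Levit 1980, Ghosh and Sinha 1981, Hartigan 1998). We borrow from that theory the divergence form of the gain and the use of smooth priors for upper bounds. In these papers, the adjustment does not affect the data.

Closed-loop PTO is known as iterated or greedy least squares (Anderson and Taylor 1976, Lai and Robbins 1982). Keskin and Zeevi (2014) and Bu et al. (2022) determine optimal regret rates for pricing with an incumbent price or offline data. Regret rates do not separate the policies studied here, since they share the same leading regret term. Catalán (2026) studies retraining when the model ignores the effect of decisions on demand. Our model is correctly specified.

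The trade-off between current reward and information is the subject of dual control (Prescott 1972, Bar-Shalom and Tse 1974), and our information term is the classical dual effect. Han et al. (2006) and Cosimano (2008) approximate Bayesian policies by rollout and perturbation methods. Wang et al. (2026) analyze a scalar Gaussian problem by dynamic programming. To our knowledge, this literature contains neither a second-order expansion proved over all policies nor a correction that improves on the greedy policy at every parameter value. Our upper bound uses Stein's identity for adaptive designs, a technique we take from Woodroofe (1989).

## 3. Framework for Closed-loop PTO Adjustment

**Setup and Notation.** A history of size $n$ supplies an estimate $\hat\theta_0\in\mathbb R^m$, an information matrix $I_0$, and a variance estimate $\hat\sigma^2$. The horizon is $T=\lfloor\tau n\rfloor$, with $\tau>0$ fixed. In period $t=0,\dots,T-1$, the DM chooses $z_t\in\mathcal Z\subset\mathbb R^d$, observes $y_t=\phi(z_t)^\top\theta+\epsilon_t$, and updates by least squares:

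$$I_{t+1}=I_t+\phi(z_t)\phi(z_t)^\top,\qquad I_{t+1}\hat\theta_{t+1}=I_t\hat\theta_t+\phi(z_t)y_t .$$

A *policy* chooses $z_t$ from the available data, possibly at random. PTO chooses $z_t^0=z(\hat\theta_t^0)$, where the superscript marks PTO's own trajectory. The gain of a policy is

$$G_n(\theta)=\mathbb E_\theta\sum_{t<T}\big[F(z_t,\theta)-F(z_t^0,\theta)\big].$$

We write $O_*$ and $o_*$ for bounds that hold in every $L^p$ with $p<\infty$, uniformly in $t$ and in $\theta$ over a compact set $\Theta$.

**Assumption 1 (Regularity of the Reward).** The set $\mathcal Z$ is compact and convex. For some open $U\supset\Theta$, the function $F$ is $C^\infty$ on $\mathcal Z\times U$, and $\phi$ is $C^\infty$ on $\mathcal Z$. For $\theta\in U$, the maximizer $z(\theta)$ is unique and interior, and $Q=-\nabla_z^2F(z(\theta),\theta)$ is positive definite. Outside $U$, $z(\cdot)$ is any measurable map into $\mathcal Z$.

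**Assumption 2 (Regularity of the Data).** The $\epsilon_t$ are i.i.d., independent of the history, with mean zero, variance $\sigma^2>0$, and all moments finite. Uniformly on $\Theta$:

1. $A_n=I_0/n$ lies in a fixed compact set of positive definite matrices. It converges in probability to a nonrandom $A$, which may depend on $\theta$.
2. $\hat\theta_0-\theta=O_*(n^{-1/2})$ and $n\mathbb E[(\hat\theta_0-\theta)(\hat\theta_0-\theta)^\top]\to\sigma^2A^{-1}$.
3. $\hat\sigma^2=\sigma^2+o_*(1)$.

Part 2 holds for least squares under any bounded design satisfying part 1, including adaptive designs. It also survives any added bias of order $o(n^{-1/2})$. We call the history *unbiased* if, in addition, $A_n$ is a nonrandom matrix not depending on $\theta$ and $\mathbb E[\hat\sigma^2(\hat\theta_0-\theta)]=o(1/n)$ uniformly. Least squares with a fixed design and Gaussian noise is an example.

### 3.1. The Gain from a Smooth Adjustment

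With $\phi$ and the derivatives of $F$ evaluated at $(z(\theta),\theta)$, define

$$J=Dz(\theta),\qquad H=J^\top QJ,\qquad K=\phi\phi^\top,\qquad V_s=(A+sK)^{-1},\quad 0\le s\le\tau .$$

Thus $H=-\nabla^2R_\theta(\theta)$, and $\sigma^2V_s/n$ approximates the covariance of the estimate in period $sn$.

A *smooth adjustment* is a policy satisfying

$$z_t=z(\hat\theta_t)+\frac{\hat\sigma^2}{n}\,\Psi\Big(\frac tn,\hat\theta_t,\frac{I_0}{n},\frac{I_t}{n}\Big)+O_*(n^{-2})\tag{2}$$

for a smooth function $\Psi$, cut off for estimates far from $\Theta$. Its *profile* is $g_s(\theta,A)=\Psi(s,\theta,A,A+sK(\theta))$. Any smooth profile can be implemented by using $g_{t/n}(\hat\theta_t,I_0/n)$ in (2).

Give profiles the inner product $\langle g,g'\rangle=\int_0^\tau g_s^\top Qg'_s\,ds$, and set

$$(b_s)_i=\tfrac12\operatorname{tr}\big(V_s\nabla^2_\theta\partial_{z_i}F\big),\qquad e_s=\int_s^\tau(D\phi)^\top V_rHV_r\phi\,dr,\qquad g_s^\circ=Q^{-1}(b_s+e_s).$$

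The vector $b_s$ is the effect of uncertainty on the current marginal reward. The vector $e_s$ is the marginal value of the information that the decision produces. Finally, define the *exposure* of a profile as

$$f[g]=\int_0^\tau V_sJ^\top Qg_s\,ds\in\mathbb R^m .$$

**Proposition 1 (Closed-loop Gain).** *Under Assumptions 1 and 2, a smooth adjustment with profile $g$ satisfies, uniformly on $\Theta$,*

$$nG_n(\theta)=\sigma^4\,\Gamma[g]-\mathbb E\big[\hat\sigma^2f[g](\theta,A_n)^\top I_0(\hat\theta_0-\theta)\big]+o(1),\tag{3}$$

*where*

$$\Gamma[g]=\langle g,g^\circ\rangle-\tfrac12\|g\|^2-\operatorname{div}_\theta f[g]$$

*and the divergence is taken with $A$ fixed. For an unbiased history, $nG_n\to\sigma^4\Gamma[g]$.*

The total gain has order $1/n$, or $n^{-2}$ per period, as in the one-shot problem. All proofs are in the appendices.

### 3.2. The Plug-in Adjustment in Closed Loop

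By the *pricing models* we mean the three demand curves of Albert et al.:

- linear, $a-\theta p$, with $C=-6$;
- log-linear, $e^{a-\theta p}$, with $C=-4$;
- power-law, $(a-\theta p)^\gamma$, with $C=-4-2/\gamma$, on ranges where $a-\theta p>0$.

We take the noise to be additive in the index $a-\theta p$. Then $\phi(p)=-p$ and $K=z(\theta)^2\propto\theta^{-2}$ in each model. Define

$$u=\frac{A}{A+\tau K},\qquad c=c(u)=\frac{u\log(1/u)}{1-u},\qquad \Omega=\frac{\sigma^4H\tau u}{2A^2\theta^2}.\tag{4}$$

Information grows by the factor $1/u$ over the horizon.

**Proposition 2 (Reversal of the Improvement).** *Consider a pricing model with an unbiased history. Apply (1) in every period, with variance estimate $\hat\sigma^2/I_t$. Then*

$$nG_n(\theta)\to\Omega\,\frac{2-C}{2}\Big(4u+2c-5-\frac C2\Big).$$

*If $-10<C<2$, this limit is positive below a unique horizon and negative above it.*

**The Break-even Horizon.** As $\tau\to0$, both $u$ and $c$ tend to $1$, and we recover the one-shot gain of Albert et al. The break-even growth factor $1/u$ is about $3.81$ for linear demand and $2.32$ for log-linear demand. Power-law demand has a break-even point whenever $\gamma>1/3$.

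There is no conflict with the one-shot theorem. Feedback biases later estimates at order $1/n$, which that theorem excludes. Moreover, the lower prices prescribed by (1) yield less information.

## 4. Balanced Adjustment

The exposure enters (3) twice. Its divergence ties the gain at $\theta$ to the adjustment at neighboring parameter values, which obstructs a pointwise choice of plug-in rule. It also multiplies the initial error, so a bias of order $1/n$ can make the gain negative.

Over many periods, early and late adjustments can have opposite exposures. Call a profile *balanced* if $f[g]\equiv0$. Since

$$\mu^\top f[g]=\langle g,JV\mu\rangle\qquad(\mu\in\mathbb R^m),\tag{5}$$

balance means orthogonality to the paths $s\mapsto JV_s\mu$. Let $M=\int_0^\tau V_sHV_s\,ds$, with pseudoinverse $M^+$. The projection of $g^\circ$ onto the balanced profiles, and its value, are

$$g^*=g^\circ-JVM^+f[g^\circ],\qquad \Gamma^*=\tfrac12\|g^*\|^2 .$$

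The profile $g^*$ is smooth wherever $M$ has locally constant rank. Multiplying it by a cutoff in $(\theta,A)$ preserves balance.

**Proposition 3 (Uniform Improvement).** *Under Assumptions 1 and 2, every smooth balanced profile satisfies, uniformly on $\Theta$,*

$$nG_n(\theta)\to\sigma^4\big(\Gamma^*-\tfrac12\|g-g^*\|^2\big).$$

*In particular, when $g^*$ is smooth it earns $\sigma^4\Gamma^*\ge0$ for every history. If $\phi\ne0$, the following closed forms hold.*

1. *Let $m=d=1$ and $J\neq0$. With $u,c$ as in (4),*
$$g_s^*=\frac{JK'}{2K}\,(cV_s-V_\tau),\qquad \Gamma^*=\frac{H\tau u}{2A^2}\Big(\frac{K'}{2K}\Big)^2(u-c^2).$$
*Moreover, $\Gamma^*>0$ if and only if $K'(\theta)\ne0$.*

2. *For any $m$ and $d$, put*
$$\rho=\phi^\top A^{-1}\phi,\qquad \lambda_s=\frac1{1+\rho s},\qquad V_\infty=A^{-1}-\frac{A^{-1}KA^{-1}}{\rho},\qquad \alpha=\frac{Q^{-1}(D\phi)^\top V_\infty HA^{-1}\phi}{\rho}.$$
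*Let $\chi$ be the residual from regressing $\log\lambda_s$ on $1$ and $\lambda_s$ in $L^2[0,\tau]$. Then $g_s=\alpha\chi_s$ is smooth and balanced, and*
$$\Gamma[g]=\tfrac12\,\alpha^\top Q\alpha\int_0^\tau\chi_s^2\,ds,$$
*which is positive whenever $\alpha\ne0$.*

**The Source of the Improvement.** Neither closed form involves a third derivative of the reward. With one parameter, the gain is positive exactly when the decision affects the amount of information collected. This holds even for a symmetric surrogate reward.

**Example 2 (Linear demand with two unknown parameters).** Let demand be $\theta_1-\theta_2p$, and let the historical prices have limiting mean $\bar p$ and variance $v$. Write $p=\theta_1/(2\theta_2)$. Appendix B shows that $g^*=\alpha\chi$, with

$$\rho=1+\frac{(p-\bar p)^2}{v},\qquad \alpha=\frac{p\,[v+(p-\bar p)(2p-\bar p)]}{4\theta_2^2\,[v+(p-\bar p)^2]^2},\qquad \Gamma^*=\theta_2\alpha^2\int_0^\tau\chi_s^2\,ds .$$

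The firm adds $\hat\sigma^2\alpha\chi_{t/n}/n$ to the PTO price, using current estimates in $\alpha$ and $\chi$.

The coefficient $\alpha$ vanishes for at most two values of $p>0$, and for none if $v>\bar p^2/8$. The design of Albert et al. has $\bar p=3.05$ and $v\approx2.90$, so it meets this condition. For all large $n$, the adjusted policy then earns strictly more than PTO at every $\theta\in\Theta$.

### 4.1. Optimality among All Policies

A general policy could randomize, react discontinuously, or occasionally run a large experiment. We now show that none of these helps.

In the *Gaussian model with bias $\beta$*, the noise is normal, $\hat\sigma=\sigma$, and $I_0=nA$ for a fixed $A$. The initial estimate is

$$\hat\theta_0\sim N\big(\theta+\beta(\theta)/n,\ \sigma^2I_0^{-1}\big),$$

where $\beta$ is a smooth function. Biases of this order arise when the history was itself collected adaptively (Coad and Woodroofe 1998). A *test prior* is a density $\nu=\psi^4$, with $\psi$ smooth and compactly supported in the interior of $\Theta$.

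**Proposition 4 (Second-order Bayesian Value).** *Under Assumption 1, in the Gaussian model with bias $\beta$, every test prior satisfies*

$$\lim_{n\to\infty}\ n\sup_{\text{policies}}\int G_n\,\nu\,d\theta=\frac{\sigma^4}{2}\int\|g^\circ+JV\ell\|^2\,\nu\,d\theta,\qquad \ell=\nabla\log\nu-\frac{A\beta}{\sigma^2}.$$

*A smooth adjustment with profile $g$ falls short of this limit by exactly*

$$\frac{\sigma^4}{2}\int\|g-g^\circ-JV\ell\|^2\nu\,d\theta .$$

The prior and the bias move the optimal profile only along the paths $JV\mu$. Its balanced component is always $g^*$.

**Proposition 5 (Maximin Optimality).** *For every test prior,*

$$\inf_\beta\ \lim_{n\to\infty}\ n\sup_{\text{policies}}\int G_n\,\nu\,d\theta=\sigma^4\int\Gamma^*\nu\,d\theta .$$

The policies on the left may know both $\beta$ and $\nu$, and $\nu$ may be concentrated near any interior point. When $g^*$ is smooth, the balanced adjustment attains the right side without knowing either.

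## 5. Application to Data-driven Pricing

Let $\hat I_t=I_t+(T-t)K(\hat\theta_t)$ be the forecast of terminal information, and let $\hat u_t=I_0/\hat I_t$. In all three pricing models, the balanced adjustment is the same:

$$\tilde\theta_t=\hat\theta_t+\frac{\hat\sigma^2}{\hat\theta_t}\Big(\frac1{\hat I_t}-\frac{c(\hat u_t)}{I_t}\Big).\tag{6}$$

It prices above PTO early and below PTO late. A firm that knows its history is unbiased can accept some exposure and earn more.

**Proposition 6 (Horizon-aware Plug-in Adjustment).** *In Example 1 with an unbiased history, the rule*

$$\tilde\theta_t=\hat\theta_t+\frac{\hat\sigma^2}{\hat\theta_t}\Big(\frac{1+2\hat u_t}{I_t}+\frac1{\hat I_t}\Big)\tag{7}$$

*satisfies $nG_n\to\Omega B(u)$, where*

$$B(u)=(1-c)^2+12u^2+4uc+(u-c^2)>0 .$$

*In the Gaussian model with $\beta=0$ and $\Theta=[\underline\theta,\bar\theta]$, every sequence of policies satisfies*

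$$\limsup_{n\to\infty}\ \inf_{\theta\in\Theta}\Big(\frac{nG_n(\theta)}{\Omega}-B(u)\Big)\le\frac{4\pi^2}{\log^2(\bar\theta/\underline\theta)} .$$

Rule (7) reduces to (1) as $\tau\to0$. The margin by which any policy can uniformly beat it vanishes as the parameter range widens.

The table evaluates the limiting formulas for $nG_n/\Omega$.

| Information growth $1/u$ | $\to1$ | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Plug-in (1), linear | 16 | 5.55 | −0.30 | −4.35 | −8 |
| Plug-in (1), log-linear | 9 | 1.16 | −3.23 | −6.26 | −9 |
| Horizon-aware (7), linear | 16 | 4.50 | 1.54 | 0.81 | 1 |
| Balanced (6), all three models | 0 | 0.020 | 0.036 | 0.035 | 0 |

The reversal can come quickly. One experiment of Albert et al. uses $a=60$, $\theta=3$, and prices spread evenly over $[0.1,6]$. There $K=100$ and $A\approx12.2$, so the limiting break-even horizon is $T\approx0.34\,n$.

The balanced gain is modest in these scalar models. By Proposition 5, any larger guarantee must rely on knowledge of the history's bias.

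## 6. Conclusion

An adjustment that improves one decision can reduce total revenue when it is repeated. Closed-loop PTO can nevertheless be improved uniformly by balancing early adjustments against late ones. With Gaussian noise, this achieves the largest gain that can be guaranteed against an unknown bias of order $1/n$.

Our results are asymptotic. They assume interior optima, a correctly specified linear regression, and a horizon proportional to the history. Longer horizons and nonlinear observation models remain open.

## References

Albert M, Biggs M, Chen N, Wang G (2025) Post-estimation adjustments in data-driven decision-making with applications in pricing. arXiv:2507.20501.

Anderson TW, Taylor JB (1976) Some experimental results on the statistical properties of least squares estimates in control problems. *Econometrica* 44.

Bar-Shalom Y, Tse E (1974) Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Trans. Automatic Control* 19.

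Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Sci.* 68.

Catalán AH (2026) Pricing the feedback: When decision-focused learning retrains on its own decisions. arXiv:2612.34733.

Coad DS, Woodroofe M (1998) Approximate bias calculations for sequentially designed experiments. *Sequential Anal.* 17.

Cosimano TF (2008) Optimal experimentation and the perturbation method in the neighborhood of the augmented linear regulator problem. *J. Econom. Dynam. Control* 32.

Ghosh JK, Sinha BK (1981) A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9.

Gotoh J, Kim MJ, Lim AEB (2025) A data-driven approach to beating SAA out of sample. *Oper. Res.* 73.

Han J, Lai TL, Spivakovsky V (2006) Approximate policy optimization and adaptive control in regression models. *Comput. Econom.* 27.

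Hartigan JA (1998) The maximum likelihood prior. *Ann. Statist.* 26.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3.

Lam H, Wang T (2026) Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

Levit BY (1980) On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Prescott EC (1972) The multi-period control problem under uncertainty. *Econometrica* 40.

Wang Y, Ju Y, Hjalmarsson H (2026) Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034.

Woodroofe M (1989) Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.* 17.

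## Appendix A. Proofs in Section 3

We first record facts that hold for every policy. Run the policy and PTO with the same history and the same noise. Write

$$s=t/n,\quad \delta_t=\hat\theta_t-\theta,\quad S_t=I_t\delta_t,\quad w_t=z_t-z(\hat\theta_t),\quad \Delta_t=\hat\theta_t-\hat\theta_t^0 .$$

The process $S_t=S_0+\sum_{j<t}\phi(z_j)\epsilon_j$ is a martingale, and $I_t\succeq I_0$. Burkholder's inequality gives $\delta_t=O_*(n^{-1/2})$. Hence the event

$$\mathcal E=\Big\{\max_t\big(|\delta_t|+|\delta_t^0|\big)\le n^{-2/5}\Big\}$$

fails with probability smaller than any power of $1/n$. We may therefore cut off smooth functions of the estimate outside a neighborhood of $\Theta$.

The definitions give

$$I_t^0\Delta_t=(S_t-S_t^0)-(I_t-I_t^0)\delta_t.\tag{8}$$

Let $N_t=\nabla_zF(z(\hat\theta_t),\theta)$. Differentiating $\nabla_zF(z(x),x)=0$ gives $F_{z\theta}=QJ$. Expanding in the second argument of $F$ around $\hat\theta_t$ yields

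$$N_t=-(QJ)(\hat\theta_t)\,\delta_t+\tfrac12F_{z\theta\theta}(z(\hat\theta_t),\hat\theta_t)[\delta_t,\delta_t]+O(|\delta_t|^3).\tag{9}$$

We split the gain in period $t$ into a direct and an indirect part:

$$D_t=F(z_t,\theta)-F(z(\hat\theta_t),\theta),\qquad E_t=R_\theta(\hat\theta_t)-R_\theta(\hat\theta_t^0).$$

**Proof of Proposition 1.**

*Step 1: second moments.* By (2), $z_t=z(\theta)+J\delta_t+O_*(1/n)$. Consequently,

$$\frac{I_t}{n}=A_n+sK(\hat\theta_t)+Y_t+O_*(1/n),\qquad Y_t=\frac1n\sum_{j<t}DK(\theta)[\delta_j-\delta_t].\tag{10}$$

In particular, $nI_t^{-1}=V_s+o_*(1)$. For $j\le t$, the martingale property gives

$$\mathbb E[S_jS_t^\top]=\mathbb E[S_jS_j^\top]=n\sigma^2V_{j/n}^{-1}+o(n).$$

Therefore

$$\mathbb E[\delta_jS_t^\top]=\sigma^2\,\mathrm{Id}+o(1)\qquad(j\le t).\tag{11}$$

The limit does not depend on $j$, so $\mathbb E[Y_t\otimes S_t]=o(1)$.

*Step 2: the direct part.* Taylor's theorem gives

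$$D_t=N_t^\top w_t-\tfrac12w_t^\top Qw_t+O_*(n^{-5/2}).$$

The quadratic term in $w_t$ contributes $-\frac12\sigma^4g_s^\top Qg_s+o(1)$ to $n^2\mathbb ED_t$. The second term of (9) contributes $\sigma^4g_s^\top b_s+o(1)$.

Let $\Psi_t$ be the value of $\Psi$ in (2). The first term of (9) contributes $-\mathbb E[\hat\sigma^2X_t^\top S_t]+o(1)$, where

$$X_t=nI_t^{-1}(J^\top Q)(\hat\theta_t)\Psi_t .$$

Let $v_s=V_sJ^\top Qg_s$ be the integrand of $f[g]$. By (10),

$$X_t=v_s(\theta,A_n)+D_\theta v_s(\theta,A)\,\delta_t+\mathcal L_s[Y_t]+o_*(n^{-1/2}),$$

where $\mathcal L_s$ is a bounded nonrandom linear map. Apply the martingale property to the first term and Step 1 to the next two. This gives

$$n^2\mathbb ED_t=\sigma^4\big(g_s^\top b_s-\tfrac12g_s^\top Qg_s-\operatorname{div}_\theta v_s\big)-\mathbb E[\hat\sigma^2v_s(\theta,A_n)^\top S_0]+o(1).\tag{12}$$

*Step 3: the indirect part.* If $z_j-z_j^0=O_*(a_n)$, then (8) and Burkholder's inequality give $\Delta_t=O_*(a_n/\sqrt n)$. Starting from $a_n=n^{-1/2}$, we get $\Delta_t=O_*(1/n)$. We may then take $a_n=1/n$, which gives $\Delta_t=O_*(n^{-3/2})$. Hence

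$$z_j-z_j^0=\sigma^2g_{j/n}/n+o_*(1/n).$$

With $L_s=\int_0^s(D\phi\,g_r)\phi^\top dr$, it follows that

$$I_t-I_t^0=\sigma^2(L_s+L_s^\top)+o_*(1),\qquad \mathbb E[(S_t-S_t^0)S_t^\top]=\sigma^4L_s+o(1).$$

By (8) and (11), $\mathbb E[I_t^0\Delta_tS_t^\top]=-\sigma^4L_s^\top+o(1)$. Since $E_t=-\delta_t^\top H\Delta_t+O_*(n^{-5/2})$,

$$n^2\mathbb EE_t=\sigma^4\operatorname{tr}(HV_sL_s^\top V_s)+o(1)=\sigma^4\int_0^sg_r^\top(D\phi)^\top V_sHV_s\phi\,dr+o(1).\tag{13}$$

*Step 4: summation.* Sum (12) and (13) over $t$ and divide by $n$. By Fubini's theorem, (13) yields $\sigma^4\int_0^\tau g_s^\top e_s\,ds$. The Riemann sum of $v_s$ has error $O(1/n)$, which remains negligible after multiplication by $S_0=O_*(\sqrt n)$. This proves (3). ∎

**Scalar calculations.** Let $m=d=1$. Direct integration gives

$$\int_0^\tau V_s^2\,ds=\frac{\tau u}{A^2},\qquad \int_0^\tau V_sV_\tau\,ds=c\,\frac{\tau u}{A^2},\qquad \int_0^\tau V_\tau^2\,ds=u\,\frac{\tau u}{A^2}.$$

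Thus $M=H\tau u/A^2$. The profiles $JV_s$ and $J(V_\tau-cV_s)$ are orthogonal, with squared norms $M$ and $M(u-c^2)$. In particular, $u>c^2$. Since $\int_s^\tau V_r^2\,dr=(V_s-V_\tau)/K$,

$$g_s^\circ=J\Big[\frac{JF_{z\theta\theta}}{2H}V_s+\frac{K'}{2K}(V_s-V_\tau)\Big].\tag{14}$$

Now consider the pricing models. Multiplying (9) by $J(\hat\theta_t)$ expands $R'_\theta(\hat\theta_t)$ and shows that $R_\theta'''(\theta)=-2H'+JF_{z\theta\theta}$. This equals $-CH/\theta$. We also have

$$\frac{K'}{2K}=-\frac1\theta,\qquad \theta\,\partial_\theta u=2u(1-u),\qquad \theta\,\partial_\theta c=2(c-u).$$

Hence

$$g_s^\circ=\frac J\theta\Big[\Big(\frac{\theta H'}{H}-\frac C2-1+c\Big)V_s+(V_\tau-cV_s)\Big].$$

Consider a profile $g_s=(J/\theta)[kV_s+\omega(V_\tau-cV_s)]$, with $k$ smooth and $\omega$ constant. Its exposure is $Mk/\theta$, and $\theta M'/M=\theta H'/H+2(1-u)$. Substituting in $\Gamma$ gives

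$$\sigma^4\Gamma[g]=\Omega\big\{k(4u+2c-4-C-k)-2\theta\,\partial_\theta k+\omega(2-\omega)(u-c^2)\big\}.\tag{15}$$

**Proof of Proposition 2.** Expanding $z(\tilde\theta_t)$ shows that (1) is a smooth adjustment with $k=(2-C)/2$ and $\omega=0$. Proposition 1 and (15) give the limit. The function $4u+2c(u)$ increases strictly from $0$ to $6$ on $(0,1)$, while $u$ decreases in $\tau$. If $-10<C<2$, then $0<5+C/2<6$, so the sign changes exactly once. ∎

## Appendix B. Proofs in Section 4

**Proof of Proposition 3.** If $g$ is balanced, both exposure terms in (3) vanish, and $\langle g,g^\circ\rangle=\langle g,g^*\rangle$. Completing the square proves the first claim. Part 1 follows by projecting (14) orthogonally to $JV_s$.

For part 2, the Sherman–Morrison formula gives

$$V_s=V_\infty+\frac{\lambda_s}{\rho}A^{-1}KA^{-1},\qquad V_s\phi=\lambda_sA^{-1}\phi.\tag{16}$$

Thus $V_s$ and $b_s$ are affine in $\lambda_s$, and $\alpha\chi$ is balanced. Next,

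$$\int_s^\tau\lambda_r\,dr=\frac1\rho\log\frac{\lambda_s}{\lambda_\tau},\qquad \int_s^\tau\lambda_r^2\,dr=\frac{\lambda_s-\lambda_\tau}{\rho}.$$

So $e_s$ equals $Q\alpha\log\lambda_s$ plus a function affine in $\lambda_s$. It follows that $\langle\alpha\chi,g^\circ\rangle=\|\alpha\chi\|^2$, which gives the stated gain. The functions $1$, $\lambda_s$, and $\log\lambda_s$ are linearly independent. Hence $\chi$ is nonzero and depends smoothly on $\rho>0$. ∎

**Calculations for Example 2.** Here $\phi(p)=(1,-p)^\top$, $Q=2\theta_2$, $J=\phi(2p)^\top/(2\theta_2)$, and $b=0$. With $\xi=(p,1)^\top$,

$$\phi(p)^\top A^{-1}\phi(q)=1+\frac{(p-\bar p)(q-\bar p)}{v},\qquad V_\infty=\frac{\xi\xi^\top}{v\rho}.$$

Using $(D\phi)^\top\xi=-1$ and $J\xi=-p/(2\theta_2)$ gives the formula for $\alpha$. If $JA^{-1}\phi\ne0$, then (16) shows that the paths $JV_s\mu$ span the same space as $1$ and $\lambda_s$. Hence $g^*=\alpha\chi$. Otherwise $e=0$, and both profiles vanish. Finally, $(p-\bar p)(2p-\bar p)\ge-\bar p^2/8$.

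**Proof of Proposition 4.** For a smooth profile, (3), (5), and integration by parts give

$$n\int G_n\nu\,d\theta\to\sigma^4\int\Big(\langle g,g^\circ+JV\ell\rangle-\tfrac12\|g\|^2\Big)\nu\,d\theta.$$

Completing the square gives the stated shortfall. Approximating $\ell$ in $L^2(\nu)$ by smooth functions proves the lower bound.

For the upper bound, take any sequence of policies. The claimed bound is nonnegative, so we may pass to a subsequence with $\int G_n\nu\,d\theta\ge0$. From now on, $\mathbb E$ and $\|\cdot\|_2$ also average over $\theta\sim\nu$. Set

$$W^2=\frac1n+\sum_t\mathbb E|w_t|^2 .$$

We will expand the gain up to an error $o(W^2)$. Any term of size $o(n^{-1/2})W$ is such an error.

*Step 1: preliminary bounds.* By Assumption 1 and compactness, there is $c_0>0$ with

$$F(z(\theta),\theta)-F(z,\theta)\ge c_0|z-z(\theta)|^2\quad\text{on }\mathcal Z\times\Theta.\tag{17}$$

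PTO has total regret $O(1)$, and our policy is no worse. Thus $\sum_t\mathbb E|z_t-z(\theta)|^2=O(1)$. It follows that $W=O(1)$ and that, for both policies,

$$\|nI_t^{-1}-V_s\|_2=O(n^{-1/2}).\tag{18}$$

Let $X^2=\sum_t\mathbb E|z_t-z_t^0|^2$. Martingale orthogonality gives $\|S_t-S_t^0\|_2\lesssim X$, and Cauchy–Schwarz gives $\|I_t-I_t^0\|_2\lesssim\sqrt nX$.

Using (8) on $\mathcal E$, we obtain $\|\Delta_t\|_2\lesssim n^{-9/10}X+n^{-10}$. The triangle inequality then gives $X\le W+O(n^{-2/5})X+O(n^{-9})$, so $X\lesssim W$. Therefore

$$\|\Delta_t\|_2\lesssim n^{-9/10}W,\qquad \|I_t-I_t^0\|_2\lesssim\sqrt n\,W.\tag{19}$$

*Step 2: Stein's identity.* Let $\mathbb M$ integrate $\theta$ against Lebesgue measure and the data against the model with $\beta=0$. Then $\mathbb E[\,\cdot\,]=\mathbb M[\tilde\nu\,\cdot\,]$, where

$$\tilde\nu(\theta,\hat\theta_0)=\nu(\theta)\exp\Big(\frac{\beta^\top A\delta_0}{\sigma^2}-\frac{\beta^\top A\beta}{2n\sigma^2}\Big).$$

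Because $\nu=\psi^4$, the $\theta$-derivatives of $\tilde\nu$ have the following properties:

- $\mathbb M|\nabla^j\tilde\nu|=O(1)$ for $j\le4$;
- $\|\nabla^j\tilde\nu/\tilde\nu\|_2=O(1)$ for $j\le2$;
- $\ell\in L^4(\nu)$ and $\nabla\log\tilde\nu=\ell+O(|\delta_0|+1/n)$.

Under $\beta=0$ and any policy, the likelihood of the data available at time $t$ is proportional in $\theta$ to $\exp(-\delta_t^\top I_t\delta_t/2\sigma^2)$. Let $h$ be a function of these data and $\theta$, smooth and compactly supported in $\theta$. Integration by parts gives

$$\mathbb M[\delta_th]=-\sigma^2\,\mathbb M[I_t^{-1}\nabla_\theta h]\tag{20}$$

whenever both sides are integrable.

*Step 3: the indirect part.* Expand $R_\theta(\theta)-R_\theta(\hat\theta_t)$ in $\delta_t$ through degree four. The remainder has expectation $O(n^{-5/2})$.

Apply (20) repeatedly to the terms of degree $k=2,3,4$. Each application either pairs two factors of $\delta_t$ or replaces one by a derivative of the coefficient. A resulting term with $j$ such derivatives has degree $(k+j)/2$ in $I_t^{-1}$. Hence

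$$\mathbb E[R_\theta(\theta)-R_\theta(\hat\theta_t)]=\frac{\sigma^2}{2}\mathbb E\operatorname{tr}(HI_t^{-1})+\mathbb E\,P(I_t^{-1})+O(n^{-5/2}).$$

Here $P$ is a quadratic form whose coefficients depend only on $(\theta,\hat\theta_0,n)$. They involve at most two derivatives of $\tilde\nu$, so they are bounded in $L^2$.

The same formula, with the same $P$, holds for PTO. By (19), the two $P$ terms differ by $O(n^{-5/2}W)$. Now use

$$(I_t^0)^{-1}-I_t^{-1}=I_t^{-1}(I_t-I_t^0)(I_t^0)^{-1}$$

together with (18) and (19). This gives

$$\sum_t\mathbb EE_t=\frac{\sigma^2}{2n^2}\sum_t\mathbb E\operatorname{tr}\big[V_sHV_s(I_t-I_t^0)\big]+o(W^2).$$

On $\mathcal E$, we have

$$I_t-I_t^0=\sum_{j<t}\big[(D\phi\,w_j)\phi^\top+\phi(D\phi\,w_j)^\top\big]+O\Big(\sum_{j<t}\big(|w_j|^2+|\delta_j||w_j|+|\Delta_j|\big)\Big).$$

By (19), the remainder has expectation $O(n^{1/10}W)$. It therefore contributes $O(n^{-9/10}W)$ to the gain. Exchanging the order of summation yields

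$$\sum_t\mathbb EE_t=\frac{\sigma^2}{n}\sum_t\mathbb E[w_t^\top e_s]+o(W^2).\tag{21}$$

*Step 4: the direct part.* The vector $w_t$ and the coefficients in (9) are functions of the data alone. Apply (20) once to the linear term of (9) and twice to its quadratic term. The term containing $\nabla^2\tilde\nu$ is $O(n^{-2})\|w_t\|_2$, and the Taylor remainder is $O(n^{-3/2})\|w_t\|_2$.

The coefficients in (9) and the matrices $nI_t^{-1}$ are bounded. They converge in $L^2$, and hence in $L^4$, to their values at $\theta$ and to $V_s$. By Step 2, uniformly in $t$,

$$\mathbb E[N_t^\top w_t]=\frac{\sigma^2}{n}\mathbb E\big[w_t^\top(QJV_s\ell+b_s)\big]+o(1/n)\|w_t\|_2 .$$

Write $\bar g=g^\circ+JV\ell$ and $q_t=N_t^\top w_t-D_t$. Since $\sum_t\|w_t\|_2\le\sqrt T\,W$, adding (21) gives

$$\int G_n\nu\,d\theta=\sum_t\mathbb E\Big[\frac{\sigma^2}{n}w_t^\top Q\bar g_s-q_t\,;\ \mathcal E\Big]+o(W^2).\tag{22}$$

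*Step 5: completing the square.* Fix $\kappa\in(0,1/2)$. By Taylor's theorem, there is $\eta>0$ such that, on $\mathcal E$ and for large $n$,

$$q_t\ge\tfrac{1-\kappa}{2}\,w_t^\top Qw_t\qquad\text{if }|w_t|\le\eta.$$

If $|w_t|>\eta$, then (17) and $N_t=O(n^{-2/5})$ give $q_t\ge c_0|w_t|^2/2$. Thus $q_t\gtrsim|w_t|^2$ on $\mathcal E$. The portion $\kappa q_t$ therefore absorbs the error $o(W^2)$ in (22), leaving $o(1/n)$.

We use the remaining $(1-\kappa)q_t$ to bound each summand. If $|w_t|\le\eta$, the summand is at most

$$\frac{\sigma^4\,\bar g_s^\top Q\bar g_s}{2(1-\kappa)^2n^2}.$$

If $|w_t|>\eta$, it is at most a constant times $n^{-2}|\bar g_s|^2\,\mathbf 1\{|\bar g_s|\ge c_1\eta n\}$, for some $c_1>0$. This has expectation $o(n^{-2})$, because $\sup_s|\bar g_s|\in L^2(\nu)$. Summing over $t$,

$$\limsup_{n\to\infty} n\int G_n\nu\,d\theta\le\frac{\sigma^4}{2(1-\kappa)^2}\int\|\bar g\|^2\nu\,d\theta .$$

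Let $\kappa\to0$. ∎

**Proof of Proposition 5.** Since $g^*$ is an orthogonal projection, $\|g^\circ+JV\ell\|\ge\|g^*\|$ for every $\ell$. Proposition 4 then gives one inequality.

For the other, let $\mu_\varepsilon=-(M+\varepsilon\,\mathrm{Id})^{-1}f[g^\circ]$, which is smooth in $\theta$. The norm $\|g^\circ+JV\mu_\varepsilon\|$ is at most $\|g^\circ\|$, and it tends to $\|g^*\|$ as $\varepsilon\to0$. For each $\varepsilon$, a smooth $\beta$ can make $\ell=\nabla\log\nu-A\beta/\sigma^2$ arbitrarily close to $\mu_\varepsilon$ in $L^2(\nu)$. Proposition 4 and dominated convergence finish the proof. ∎

## Appendix C. Proofs in Section 5

**Proof of Proposition 6.** Rule (7) has $\omega=1$ and $k=1+2u+c$, so

$$\theta\,\partial_\theta k=4u(1-u)+2(c-u).$$

With $C=-6$, the expression in braces in (15) equals

$$k^2-8u(1-u)-4(c-u)+(u-c^2)=B(u).$$

This is positive because $u>c^2$.

For the upper bound, note that $H=a^2/(2\theta^3)$ and $g_s^\circ=J(V_\tau-V_s)/\theta$. Let $\nu_0=\theta/M$. Then $\ell_0=(\log\nu_0)'=(2+2u)/\theta$, and the profile of (7) is $g^\circ+JV\ell_0$.

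Take a test prior $\nu=\nu_0\zeta^2$, where $\zeta$ is the square of a smooth function compactly supported in $(\underline\theta,\bar\theta)$. By Proposition 4, every sequence of policies satisfies

$$\limsup_{n\to\infty}\int(nG_n-\Omega B)\,\nu\,d\theta\le\frac{\sigma^4}{2}\int M(\ell-\ell_0)^2\nu\,d\theta=2\sigma^4\int\theta\,(\zeta')^2\,d\theta .$$

Also, $\int\Omega\nu\,d\theta=\frac{\sigma^4}{2}\int\zeta^2\theta^{-1}d\theta$. An infimum is at most a weighted average, so the limit superior in the proposition is at most

$$4\int\theta\,(\zeta')^2\,d\theta\Big/\int\zeta^2\theta^{-1}\,d\theta .$$

Put $L=\log(\bar\theta/\underline\theta)$. Using smooth cutoffs, let $\zeta$ tend to $\sin\big(\pi\log(\theta/\underline\theta)/L\big)$ in $H_0^1$. The bound tends to $4\pi^2/L^2$. ∎
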